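# How Much Optimistic Fairness Can a Hierarchy Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multilevel fair allocation, an optimistic node values a sibling's bundle by the largest welfare that its own leaves could draw from it. Under additive preferences, the resulting notion M[opt]-WEF1 cannot always be satisfied. We ask which approximation factor a given hierarchy can guarantee. When envy is measured up to the *transfer* of one item, we determine the optimal factor $\alpha^*$ for every weighted tree. A polynomial-time picking algorithm attains it with the best possible worst-case welfare, and no fixed number of transfers allows a larger factor. On the equal-weight perfect binary tree of height $h$, we get $\alpha^*=(1+o(1))/h$. When the item is only *removed*, as in WEF1, and siblings have equal weights, the optimal factor lies between $(\alpha^*)^2/2$ and $\alpha^*$, and the square is necessary on some trees.

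## 1 Introduction

Resources often reach their users through a hierarchy: a charity supplies regions, which supply cities. Lucet, Benabbou, Beynier and Maudet [1] model this by a weighted tree in which each internal node enjoys the total utility of its leaves. To decide whether it envies a sibling, a node must estimate the value of that sibling's bundle. They propose a pessimistic, an agnostic and an optimistic estimate. The optimistic one gives the strongest guarantee, since it rules out the complaint "we could have made better use of their bundle".

Under general additive valuations, their results for this notion are negative. A fair allocation may not exist, and their Multilevel Weighted Round Robin (MWRR) guarantees no positive approximation factor, even on a binary tree with eight leaves. This leaves a quantitative question: *how much optimistic fairness can a given hierarchy guarantee, and how does this depend on its shape?*

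To see the obstacle, take two regions with two cities each, equal weights, and many identical items. In each region, one city values the items far more than the other. If the second city is to be envy-free up to a factor $\alpha$, the first receives at most about $1/(1+\alpha)$ of the regional bundle. Yet a region evaluates the other region's bundle as if all of it went to its first city. Hence $\alpha\le 1/(1+\alpha)$, that is, $\alpha\le(\sqrt5-1)/2$. We show that, up to one transfer, obstacles of this kind are the only ones on any tree.

**Related work.** For matroid-rank leaves, exact M[opt]-EF1 is compatible with utilitarian optimality [2]. Valuing a bundle by its best use within a group goes back to [3]. For two levels, Deligkas et al. [4] study the optimistic notion under the name *item-based realized valuations*, and show that EF1 at both levels can fail. Scarlett, Teh and Zick [5] obtain a factor $1/3$ for two levels and the weaker agnostic estimate, together with EF1 among all individuals. We know of no earlier approximation guarantee for the optimistic notion under general additive valuations.

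Envy-freeness up to one transfer is the notion WEF(1,1) of the monolevel literature [7,8]. Our algorithm builds on Weighted Round Robin [6]. Its preference for the agent with the highest remaining value appears as a tie-breaking rule in [1,5]. Analysing a picking sequence by counting picks is standard [6,9].

**Contributions.** We give a bottom-up recursion that decides, for every weighted tree and every choice of one factor per node, whether these factors can always be met up to one transfer. It also gives the exact worst-case loss of welfare (Theorem 1).

It follows that depth can help. For two equally weighted groups of $s$ leaves, the optimal factor is about $1/\sqrt s$ if the groups are flat and about $1/\log_2 s$ if they are perfect binary trees. No shape and no weights are asymptotically better than the latter (Theorem 2).

For M[opt]-WEF1 itself and equal sibling weights, we lose at most a square, up to a factor 2, and some trees require this loss (Theorem 3). On perfect binary trees, the optimal factor for M[opt]-WEF1 is between $\Omega(h^{-2})$ and $O(h^{-6/5})$ (Theorem 4). We do not determine this last exponent.

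## 2 Model

We follow the model of [1], with a set $\mathcal G$ of $m$ indivisible goods.

**Hierarchical structure.** The agents are the nodes of a tree $\mathcal T$ with root $1$. Node $i$ has a weight $w_i>0$ and a set of children $\mathcal C(i)$, and $\mathcal L(i)$ is the set of leaves of its subtree. *Siblings* are distinct nodes with the same parent.

**Allocations.** All allocations are complete. Thus an allocation $\pi$ partitions $\mathcal G$ among the leaves, and $\pi(i)$ is the union of the bundles of $\mathcal L(i)$.

**Utility model.** Each leaf $x$ has a nonnegative additive utility $u_x$. As in [1], utilities are not normalized. The utility of node $i$ and its *optimistic estimate* of a bundle $S$ are
$$v_i(\pi)=\sum_{x\in\mathcal L(i)}u_x(\pi(x)),\qquad \hat v_i(S)=\sum_{g\in S}\max_{x\in\mathcal L(i)}u_x(g).$$
In particular, $\hat v_1(\mathcal G)$ is the optimal utilitarian welfare.

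**Fairness.** Each non-root node $j$ is given a factor $\alpha_j\in(0,1]$.

**Definition 1.** An allocation $\pi$ is *$\alpha$-M[opt]-WEF$b$T* ("up to $b$ transfers") if, for all siblings $j,k$, there is $S\subseteq\pi(k)$ with $|S|\le b$ such that
$$\frac{v_j(\pi)+\hat v_j(S)}{w_j}\ \ge\ \alpha_j\,\frac{\hat v_j(\pi(k)\setminus S)}{w_k}.$$
It is *$\alpha$-M[opt]-WEF1* if this holds with $b=1$ and without the term $\hat v_j(S)$.

Let $\alpha^*(\mathcal T)$ be the supremum of the common factors $\alpha$ for which every instance on $\mathcal T$ admits an $\alpha$-M[opt]-WEF1T allocation. Define $\beta^*(\mathcal T)$ likewise for M[opt]-WEF1. Clearly $\beta^*\le\alpha^*$.

## 3 Envy-freeness up to one transfer

### 3.1 Costs and admissible factors

We attach a cost $c_i\ge1$ to every node. Informally, it is the number of items that the node needs in order to deliver one item to its best leaf.

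**Definition 2.** Leaves have cost $1$. For a non-root node $j$, write $z_j=\alpha_jc_j$. For distinct children $j,k$ of a node $i$, let
$$\sigma(j,k)=z_j\cdot\max\big(\{1\}\cup\{z_l: l\in\mathcal C(i)\setminus\{j,k\}\}\big),$$
and let $\sigma(k,k)=1$. Then set
$$\gamma_k=\sum_{j\in\mathcal C(i)}\sigma(j,k)\frac{w_j}{w_k},\qquad c_i=\max_{k\in\mathcal C(i)}c_k\gamma_k .$$
The vector $\alpha$ is *admissible* if $z_jz_k\le1$ for all siblings $j,k$.

**Theorem 1.** *Let $\mathcal T$ be any weighted tree and $\alpha$ any vector of factors.*

*(a) If $\alpha$ is admissible, then for all additive utilities one can compute in polynomial time an $\alpha$-M[opt]-WEF1T allocation with $v_i(\pi)\ge\hat v_i(\pi(i))/c_i$ for every node $i$.*

*(b) If $\alpha$ is not admissible, then for every $b$, some instance has no $\alpha$-M[opt]-WEF$b$T allocation.*

*(c) For every $b$ and $\delta>0$, there is an instance in which every $\alpha$-M[opt]-WEF$b$T allocation achieves at most a fraction $1/c_1+\delta$ of the optimal welfare.*

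Costs are continuous and nondecreasing in $\alpha$. Hence $\alpha^*(\mathcal T)$ is the largest admissible common factor, and bisection computes it to any precision.

### 3.2 A greedy algorithm with vetoes

Like MWRR, our algorithm walks down from the root once per item, and $t_j$ counts the previous selections of node $j$. It tries to move towards the leaf with the highest remaining value, but a sibling that lags behind may object. The algorithm has a parameter $y\in\{0,1\}$. We use $y=1$ here and $y=0$ in Section 4. A node $j$ *vetoes* its sibling $k$ if
$$\frac{t_j+y}{w_j}<z_j\,\frac{t_k}{w_k}.$$

**Algorithm 1: Multilevel Greedy with Vetoes (MGV).** Set all $t_j=0$. While items remain, perform the following round.

1. For each node $i$, let $\mathrm{top}_i$ be the maximum of $\hat v_i(g)$ over the remaining items $g$.
2. Select the root. While the last selected node $i$ is internal:
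   - let the *leader* be a child $k$ of $i$ with $\mathrm{top}_k=\mathrm{top}_i$, and set $j\gets k$;
   - while some sibling $l$ vetoes $j$, set $j\gets l$;
   - select $j$.
3. The selected leaf takes its favourite remaining item. Increase $t_j$ by one for every selected node $j$.

In the next three lemmas, $\alpha$ is admissible.

**Lemma 1.** *The veto loop never revisits a node. If it starts at $k$ and ends at $j\ne k$, then $(t_j+y)/w_j<\sigma(j,k)\,t_k/w_k$.*

*Proof.* By admissibility, at most one child of a given node has $z>1$, and the product of $z$ over two or more distinct siblings is at most $1$. A vetoed node has $t>0$. So multiplying the veto inequalities around a cycle would give a product of $z$'s larger than $1$, which is impossible.

Along a chain $k=j_0,j_1,\dots,j_r=j$, the same inequalities give $(t_j+y)/w_j<z_{j_1}\cdots z_{j_r}\,t_k/w_k$. At most one of $z_{j_1},\dots,z_{j_{r-1}}$ exceeds $1$, so the product is at most $\sigma(j,k)$. ∎

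Fix a run and a threshold $\theta>0$. We count three quantities:

- $N_i(\theta)$, the number of rounds in which $i$ is selected and $\mathrm{top}_i\ge\theta$;
- $Q_i(\theta)$, the number of items of $\pi(i)$ worth at least $\theta$ to the leaf that holds them;
- $M_{jk}(\theta)$, the number of items $g\in\pi(k)$ with $\hat v_j(g)\ge\theta$.

We omit $\theta$ when it is clear. Note that $\int_0^\infty Q_i\,d\theta=v_i(\pi)$ and $\int_0^\infty M_{jk}\,d\theta=\hat v_j(\pi(k))$. Since $\mathrm{top}_i$ never increases, $N_i$ counts an initial segment of the selections of $i$, and
$$t_i\le N_i\quad\text{at the start of any round with }\mathrm{top}_i\ge\theta. \tag{1}$$

**Lemma 2.** *Let $i$ have $d\ge1$ children and $N_i\ge1$. Then some child $k$ has $N_k\ge1$, and*
$$N_i\le\sum_{k\in\mathcal C(i)}\gamma_kN_k+(1-y)(d-1).$$

*Proof.* At the first selection of $i$, the counters of its children are zero. There is no veto, so the leader is selected, which proves the first claim.

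Let $n_j$ be the number of rounds counted by $N_i$ in which child $j$ is selected. If $n_j\ge1$, consider the last such round. At its start $t_j=n_j-1$, and the leader $k$ has $\mathrm{top}_k\ge\theta$. If $j=k$, then $n_j\le N_j$. Otherwise Lemma 1 and (1) give $n_j<1-y+\sigma(j,k)\frac{w_j}{w_k}N_k$. Since $\sigma(j,j)=1$, in all cases
$$n_j\le\sum_{k\in\mathcal C(i)}\sigma(j,k)\frac{w_j}{w_k}N_k+(1-y)\,\mathbf 1[N_j=0].$$
Sum over $j$, and use that at most $d-1$ children have $N_j=0$. ∎

**Lemma 3.** *If $j,k$ are siblings and $M_{jk}\ge1$, then $(N_j+y)/w_j\ge z_j(M_{jk}-1)/w_k$.*

*Proof.* Consider the round in which $k$ receives the last item counted by $M_{jk}$. At its start $t_k\ge M_{jk}-1$. That item is still available, so $\mathrm{top}_j\ge\theta$, and $t_j\le N_j$ by (1). As $k$ is selected, $j$ does not veto it. ∎

*Proof of Theorem 1(a).* Run MGV with $y=1$. We claim that $N_i\le c_iQ_i$ for all $i$ and $\theta$. At a leaf, $N_i=Q_i$. At an internal node with $N_i\ge1$, Lemma 2 and induction give $N_i\le\sum_k\gamma_kc_kQ_k\le c_iQ_i$.

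An item counted by $M_{ii}$ is allocated in a round counted by $N_i$. So $M_{ii}\le c_iQ_i$, and integration gives the welfare bound.

Now let $j,k$ be siblings with $\pi(k)\neq\emptyset$, and let $g\in\pi(k)$ maximize $\hat v_j$. For $0<\theta\le\hat v_j(g)$, Lemma 3, the claim and $c_j\ge1$ give
$$\frac{Q_j+1}{w_j}\ge\alpha_j\frac{M_{jk}-1}{w_k}.$$
Integrating over this range gives the inequality of Definition 1 with $S=\{g\}$.

Each round takes polynomial time by Lemma 1. Once the maxima in Definition 2 are resolved, $c_i$ is multilinear in the costs of the children of $i$. Its encoding length is thus at most the sum of theirs plus a polynomial in the size of the local weights and factors. So all costs have polynomial length. ∎

*Remark 1.* The transfer can be replaced by several removals. For $b=1+\lceil w_k/(\alpha_jw_j)\rceil$, Lemma 3 and the claim give $Q_j/w_j\ge\alpha_j\max(M_{jk}-b,0)/w_k$. Hence the factor $\alpha_j$ is also met after removing from $\pi(k)$ the $b$ items that $j$ values most.

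*Remark 2.* Suppose that siblings have equal weights, $\alpha$ is an admissible common factor, and the $u_x$ are monotone submodular with $u_x(\emptyset)=0$. Following [10], run the algorithm on marginal gains, and let $Q_i$ count gains at the time of picking. Let $f_j(g)$ be the largest marginal gain of $g$ over the final bundles of $\mathcal L(j)$, extended additively to sets. The fairness proof applies with $f_j$ in place of $\hat v_j$. Since $\hat v_j(S)\le v_j(\pi)+f_j(S)$ and $f_j(g)\le\hat v_j(g)$, the output is $\frac{\alpha}{1+\alpha}$-M[opt]-WEF1T. Here $\hat v_j(S)$ is the maximum welfare of an allocation of $S$ to $\mathcal L(j)$.

### 3.3 Identical items are the worst case

*Proof of Theorem 1(b) and (c).* At each internal node $i$, mark one child $k$ with $c_i=c_k\gamma_k$. Let $x(i)$ be the leaf reached from $i$ by following marked children. For a leaf $x$, let $\lambda(x)$ be the number of unmarked non-root nodes on the path from the root to $x$. In the instance $I_m$, leaf $x$ values each of the $m$ items at $m^{-\lambda(x)}$.

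Within $\mathcal L(j)$, leaf $x(j)$ values an item at least $m$ times as much as any other leaf does. Taking its value as the unit, $\hat v_j(S)=|S|$ and $v_j(\pi)\le|\pi(x(j))|+1$. So an $\alpha$-M[opt]-WEF$b$T allocation satisfies, for all siblings $j,k$,
$$\frac{|\pi(x(j))|+1+b}{w_j}\ge\alpha_j\frac{|\pi(k)|-b}{w_k}.$$

Suppose that we are given such an allocation of $I_m$ for infinitely many $m$. Along a subsequence, each $|\pi(i)|/m$ converges to some $p_i$. Then $p_1=1$, each internal $p_i$ is the sum of its children's values, and $p_{x(j)}/w_j\ge\alpha_jp_k/w_k$ for all siblings.

We show by induction that $p_i\ge c_i\,p_{x(i)}$. This is trivial at leaves. If it holds for the children of $i$, then
$$p_j/w_j\ge z_j\,p_k/w_k\quad\text{for all distinct } j,k\in\mathcal C(i). \tag{2}$$
Applying (2) once or twice gives $p_j/w_j\ge\sigma(j,k)\,p_k/w_k$. Take for $k$ the marked child and sum over $j$. We obtain $p_i\ge\gamma_kp_k\ge\gamma_kc_kp_{x(k)}=c_ip_{x(i)}$.

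If $p_i>0$, then some child of $i$ has positive $p$, and by (2) all of them do. So every $p_i$ is positive. Applying (2) in both directions now gives $z_jz_k\le1$, which proves (b).

Finally, $v_1(\pi)/\hat v_1(\mathcal G)\le(|\pi(x(1))|+1)/m$, and the right side tends to $p_{x(1)}\le1/c_1$ along the subsequence. So the given allocations cannot all exceed the fraction $1/c_1+\delta$, which proves (c). ∎

### 3.4 On the shape of the hierarchy

Let $\mathcal B_h$ be the perfect binary tree of height $h$ with equal weights.

**Corollary 1.** *On $\mathcal B_h$, give the factor $a_\ell$ to all nodes of height $\ell$, and let $A=a_0+\dots+a_{h-1}$. If $A\le1$, these factors can always be met up to one transfer, together with a fraction $1-A$ of the optimal welfare. If $A\ge2$, they cannot always be met. Moreover,*
$$h-2\ln h\ \le\ 1/\alpha^*(\mathcal B_h)\ \le\ h .$$

*Proof.* Index $c$ and $z$ by height. Admissibility means $z_\ell=a_\ell c_\ell\le1$ for all $\ell<h$. Since $c_{\ell+1}=c_\ell(1+z_\ell)$,
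$$\frac1{c_{\ell+1}}=\frac1{c_\ell}-\frac{a_\ell}{1+z_\ell}.$$
If $A\le1$, then $1/c_\ell\ge1-\sum_{r<\ell}a_r\ge a_\ell$ and $1/c_h\ge1-A$. In particular $\alpha^*\ge1/h$. Conversely, admissibility gives $0<1/c_h\le1-A/2$.

For the common factor $\alpha^*$ we have $z_{h-1}=1$ and $1/z_\ell-1/z_{\ell+1}=1/(1+z_\ell)\ge1/2$. Hence $z_{h-r}\le2/(r+1)$, and
$$\frac1{\alpha^*}=1+\sum_{r=2}^h\frac1{1+z_{h-r}}\ge h-\sum_{r=2}^h\frac2{r+1}\ge h-2\ln h.\qquad∎$$

The levels of a binary hierarchy therefore share a bounded budget of optimistic fairness. For a common factor, $\alpha^*(\mathcal B_h)$ is the positive number that $h-1$ iterations of $z\mapsto z+z^2$ send to $1$. For $h=2,3,4$, it is approximately $0.618$, $0.432$ and $0.326$.

*Example 1.* Let the root have two equally weighted children, which head identical groups of $s$ leaves.

- *Flat groups with equal weights.* A group has cost $1+(s-1)\alpha$. So $\alpha^*$ solves $\alpha+(s-1)\alpha^2=1$, and $\alpha^*\sim1/\sqrt s$.
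- *Perfect binary groups with equal weights.* By Corollary 1, $\alpha^*\sim1/\log_2s$.
- *Combs with $w_i=|\mathcal L(i)|$.* The cost $C_\ell$ of a comb with $\ell$ leaves satisfies $C_{\ell+1}=\max\{(1+\alpha/\ell)C_\ell,\ 1+\alpha\ell C_\ell\}$. For $\alpha=1/s$, induction gives $C_\ell\le\ell$, so $\alpha$ is admissible. For $\alpha=(1+\delta)/s$ with $\delta>0$ fixed, $C_s$ is exponential in $s$. Hence $\alpha^*\sim1/s$.

Combs with these weights were among the easiest cases in the random experiments of [1]. In the worst case, they are the hardest of the three. The next theorem shows that the binary organisation is asymptotically the best possible, including its leading constant. The proof is in Appendix A.

**Theorem 2.** *Suppose that some node of $\mathcal T$ has a sibling and has $s\ge2$ leaves in its subtree. Then, whatever the weights, $1/\alpha^*(\mathcal T)\ge\log_2s-4\log_2\log_2s$.*

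## 4 Envy-freeness up to one removed item

We now turn to M[opt]-WEF1. The new difficulty is that a node with an empty bundle can object to a sibling holding two items, however small the factor is. Let $\rho\ge1$ bound the ratio between the weights of any two siblings that are not children of the root.

**Theorem 3.** *For every weighted tree and every admissible common factor $\alpha$, MGV with $y=0$ returns an $\frac{\alpha^2}{\rho+\alpha}$-M[opt]-WEF1 allocation. In particular, if siblings have equal weights, then*
$$\frac{(\alpha^*)^2}{1+\alpha^*}\le\beta^*\le\alpha^*.$$
*For two flat groups of $s$ leaves with equal weights, the lower bound is tight up to a factor $1+o(1)$ as $s\to\infty$.*

*Proof.* Let $\mu=\rho/\alpha$. We claim that every non-root node with $N_i\ge1$ satisfies
$$N_i\le(1+\mu)c_iQ_i-\mu .$$
At a leaf this holds because $N_i=Q_i\ge1$. Let $i$ have $d$ children. By Lemma 2, some child $k$ has $N_k\ge1$. The inequality of that lemma and the induction hypothesis give
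$$N_i\le(1+\mu)c_iQ_i-\mu\gamma_k+d-1 .$$
Since $\sigma(j,k)\ge\alpha$, we have $\gamma_k\ge1+(d-1)/\mu$, and the claim follows.

Thus $N_j\le(1+\mu)c_jQ_j$ for every non-root node $j$. For siblings $j,k$ with $M_{jk}\ge1$, Lemma 3 now gives
$$\frac{Q_j}{w_j}\ge\frac{\alpha}{1+\mu}\cdot\frac{M_{jk}-1}{w_k}.$$
Integrating as in Theorem 1(a) yields the factor $\alpha/(1+\mu)=\alpha^2/(\rho+\alpha)$.

For tightness, take $2s+1$ items. In each group, one leaf values every item at $1$ and the others value every item at $\varepsilon>0$. Some group holds at most $s$ items. Its first leaf cannot hold two, since each of the other $s-1$ leaves would then need one. This group has utility at most $1+s\varepsilon$, while it values the other bundle minus one item at $s$ or more. So $\beta^*\le1/s$, and $1/s\sim(\alpha^*)^2/(1+\alpha^*)$ by Example 1. ∎

On $\mathcal B_3$, where MWRR guarantees no positive factor [1, Theorem 7], this gives a factor above $1/8$. More generally, the loss on perfect binary trees is only polylogarithmic in the number of leaves. However, removal remains strictly harder than transfer on these trees.

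**Theorem 4.** *We have $\beta^*(\mathcal B_h)\ge\frac1{h(h+1)}$ and $\beta^*(\mathcal B_h)=O(h^{-6/5})$.*

The lower bound follows from Theorem 3 and Corollary 1. The upper bound is proved in Appendix B.

## 5 Conclusion

Up to one transfer, the optimistic fairness that a hierarchy can guarantee under additive preferences is given exactly by Definition 2. Identical items are the worst case, and a picking rule with vetoes matches that case on every instance. For two large groups, binary subdivision improves the factor from inverse polynomial to inverse logarithmic, and no other organisation does asymptotically better.

Two questions remain. The first is the exact order of $\beta^*(\mathcal B_h)$, between $h^{-2}$ and $h^{-6/5}$. The second is how far $\alpha^*$ can improve when all leaves have the same total value, since our worst-case instances use very different scales.

## References

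1. M. Lucet, N. Benabbou, A. Beynier, N. Maudet. Multilevel fair allocation under additive preferences. arXiv:2608.24400.
2. M. Lucet, N. Benabbou, A. Beynier, N. Maudet. Multilevel fair allocation with matroid-rank preferences. arXiv:2512.24105.
3. N. Benabbou, M. Chakraborty, E. Elkind, Y. Zick. Fairness towards groups of agents in the allocation of indivisible items. IJCAI 2019.
4. A. Deligkas, M. Fasoulakis, S. D. Ioannidis, A. Mancho, E. Markakis. Delegated fair division. arXiv:2607.27743.
5. J. Scarlett, N. Teh, Y. Zick. For one and all: individual and group fairness in the allocation of indivisible goods. arXiv:2302.06958.
6. M. Chakraborty, A. Igarashi, W. Suksompong, Y. Zick. Weighted envy-freeness in indivisible item allocation. arXiv:1909.10502.
7. M. Chakraborty, E. Segal-Halevi, W. Suksompong. Weighted fairness notions for indivisible items revisited. arXiv:2112.04166.
8. M. Hoefer, M. Schmalhofer, G. Varricchio. Best of both worlds: agents with entitlements. arXiv:2209.03908.
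9. M. Chakraborty, U. Schmidt-Kraepelin, W. Suksompong. Picking sequences and monotonicity in weighted fair division. arXiv:2104.14347.
10. L. Montanari, U. Schmidt-Kraepelin, W. Suksompong, N. Teh. Weighted envy-freeness for submodular valuations. arXiv:2209.06437.

## A. Missing proofs from Section 3

For $\xi\ge0$, let $\psi(\xi)=\max_{r\ge1}r^{-2}2^{-\xi/r}$. Differentiation shows that $\psi(\xi)=2^{-\xi}$ for $\xi\le2/\ln2$, and $\psi(\xi)=(2/(e\xi\ln2))^2$ otherwise.

**Lemma 4.** *If $\xi_1,\dots,\xi_d\ge0$ and $\sum_k1/(1+\xi_k)=1$, then $\sum_k\psi(\xi_k)\le1$.*

*Proof.* The case $d=1$ is trivial, so let $d\ge2$. The function $(1+\xi)\psi(\xi)$ equals $1$ at $\xi=1$ and is nonincreasing on $[1,\infty)$. This settles the case where all $\xi_k\ge1$.

Otherwise, say $\xi_1=1/\eta$ with $\eta>1$. Then $\sum_{k>1}1/(1+\xi_k)=1/(1+\eta)$, so $\xi_k\ge\eta$ for $k>1$. The same monotonicity gives $\sum_{k>1}\psi(\xi_k)\le\psi(\eta)$. It remains to show that $2^{-1/\eta}+\psi(\eta)\le1$.

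For $\eta\ge2$, we have $\psi(\eta)\le1/(2\eta)$, because $\eta\psi(\eta)$ is nonincreasing on this range. Convexity gives $2^{-1/\eta}\le1-1/(2\eta)$.

For $1\le\eta\le2$, the function $2^{-1/\eta}+2^{-\eta}$ starts at $1$. Its derivative is nonpositive, because $2^{\eta-1/\eta}\le2^{2(\eta-1)}\le\eta^2$. ∎

*Proof of Theorem 2.* Let $\alpha=\alpha^*(\mathcal T)$ and $\Phi(i)=c_i^2\,2^{(1-1/c_i)/\alpha}$. Leaves have $\Phi=1$. For a child $k$ of a node $i$, put
$$\xi_k=\frac{\sum_{j\in\mathcal C(i)\setminus\{k\}}c_jw_j}{c_kw_k},\qquad r_k=\frac{c_i}{c_k}\ge1 .$$
Then $\sum_k1/(1+\xi_k)=1$. Since $\sigma(j,k)\ge\alpha c_j$ for $j\ne k$, we have $c_i\ge c_k(1+\alpha c_k\xi_k)$. This gives $1/c_k-1/c_i\ge\alpha\xi_k/r_k$, and therefore
$$\Phi(k)/\Phi(i)\le r_k^{-2}2^{-\xi_k/r_k}\le\psi(\xi_k).$$
By Lemma 4, $\Phi(i)\ge\sum_{k\in\mathcal C(i)}\Phi(k)$. By induction, $\Phi(i)\ge|\mathcal L(i)|$.

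If $i$ has a sibling, admissibility gives $c_i\le\alpha^{-2}$. Hence $s\le\alpha^{-4}2^{1/\alpha}$, that is, $\log_2s\le1/\alpha+4\log_2(1/\alpha)$. If $1/\alpha\le\log_2s$, this implies the theorem. Otherwise the theorem is immediate. ∎

## B. Missing proofs from Section 4

*Proof of the upper bound in Theorem 4.* Let $h\ge5$, and let $\ell$ be the largest power of two with $5\ell\le h$. Suppose that $B$ is a positive integer such that every instance on $\mathcal B_h$ has a $\frac1B$-M[opt]-WEF1 allocation. We show that $B=\Omega(\ell^{6/5})$. We may assume $B\le\ell^2$.

It suffices to build an instance on any equal-weight binary tree of height at most $h$. Indeed, a leaf can be replaced by a perfect subtree whose leaves all share its utility, without changing the constraints at the original nodes.

**Utilities.** There are $m=\ell^3$ items. Each leaf $x$ has a set $A_x$ of approved items and an integer rank $\lambda(x)\ge0$. It values approved items at $\varepsilon^{\lambda(x)}$ and other items at $0$, where $0<\varepsilon<1/(Bm)$.

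The *leading* leaves of a node $j$ are those of minimum rank in $\mathcal L(j)$. Let $A_j$ be the union of their approved sets. Fix a $\frac1B$-M[opt]-WEF1 allocation $\pi$ of the instance built below, and let $q_j$ count the items held by a leading leaf of $j$ that approves them. For siblings $j,k$, fairness gives $B(q_j+\varepsilon m)\ge|\pi(k)\cap A_j|-1$. By integrality,
$$|\pi(k)\cap A_j|\le Bq_j+1. \tag{3}$$

**Guarding.** Let $H$ and $J$ be trees of minimum rank $0$. Set $H_0=H$, and let $H_{r+1}$ have as children $H_r$ and a copy of $J$ with all ranks increased by one. Write $H\triangleleft J=H_\ell$. This tree has the same leading leaves as $H$. We use the following observation.

> (G) Suppose that every copy of $J$ with $q\ge a$ holds at least $T$ items of $A_J$. If $H$ holds at least $B(a-1)+2$ items of $A_J$, then $H\triangleleft J$ holds more than $\ell T$ items of $A_J$.

Indeed, each $H_r$ contains the bundle of $H$, so (3) forces $q\ge a$ in all $\ell$ copies of $J$.

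**Construction.** Let $L(X)$ be a single leaf of rank $0$ approving $X$. Define
$$F(X)=L(X)\triangleleft L(X),\qquad F'=L(\mathcal G)\triangleleft F(\mathcal G).$$
Applying (G) with $a=1$ and then with $a=2$ gives two facts.

- (i) A copy of $F(X)$ with $q\ge2$ holds more than $\ell$ items of $X$.
- (ii) A copy of $F'$ with $q\ge B+2$ holds more than $\ell^2$ items.

Let $K$ be the power of two in $[\sqrt B,2\sqrt B)$, so that $K\le\ell$. Split $\mathcal G$ into $\ell^2$ blocks of $\ell$ items, and split the blocks into $K$ classes of equal size. For class $r$, let $P_r$ join the trees $F(X)$, one for each block $X$ of the class, by a perfect binary tree. Let $D_r=P_r\triangleleft F(\mathcal G)$. Let $P$ join $D_1,\dots,D_K$ by a perfect binary tree, and let $E=P\triangleleft F'$. The final tree is a root above two copies of $E$. Its height is at most $3\ell+2\log_2\ell+1\le h$.

**Counting.** Consider either copy of $E$. By (i), each block tree $F(X)$ has $q\le1$, so $q_{D_r}\le\ell^2/K$. By (i) and (G), any $D_r$ with $q_{D_r}\ge B+2$ holds more than $\ell^2$ items.

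By (ii) and (G), $P$ holds at most $B(B+1)+1\le3B^2$ items, since otherwise $E$ would hold more than $\ell^3=m$. Hence at most $3B^2/\ell^2$ classes have $q_{D_r}\ge B+2$, and
$$q_E=\sum_rq_{D_r}\le K(B+1)+\frac{3B^2}{\ell^2}\cdot\frac{\ell^2}{K}\le7B^{3/2}.$$

One copy of $E$ holds at least $\ell^3/2$ items, and $A_E=\mathcal G$. Applying (3) to the two children of the root gives $\ell^3/2\le7B^{5/2}+1\le8B^{5/2}$. Since $\ell>h/10$, we conclude that $B=\Omega(h^{6/5})$. Any guaranteed factor $\beta$ allows the choice $B=\lceil1/\beta\rceil\le2/\beta$, so $\beta^*(\mathcal B_h)=O(h^{-6/5})$. ∎
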